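\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools, booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\Aug}{\operatorname{Aug}}
\newcommand{\Rmove}{\mathsf{move}}
\newcommand{\Ropen}{\mathsf{open}}
\newcommand{\Rclose}{\mathsf{close}}
\newcommand{\Rreset}{\mathsf{reset}}

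\begin{document}

\title[On the undecidability of steady negotiations]{On the undecidability of reaching the core \\ by steady negotiations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 91A12; Secondary 91B24, 03D35}

\begin{abstract}
Call a domination steady if it lowers the payment of no aggrieved coalition. Laplace Mermoud gave a finite test for the states of a balanced game at which one such domination is possible. This paper shows that no algorithm can tell whether a sequence of them leads to the core. For every effectively open subset \(U\) of the unit cube and every sufficiently large number of players, we construct an open set of market games in each of which the states leading to the core meet an affine cube of imputations in a copy of \(U\). For rational games and cubes nothing more complicated can occur, apart from points on rational hyperplanes. Consequently, there is a single market game with integer worths in which it is undecidable whether a given rational imputation leads to the core, and in which the number of rounds needed has no computable bound.
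\end{abstract}

\maketitle

\section{Introduction}

In the theory of von Neumann and Morgenstern~\cite{vnm}, an allocation is abandoned when some coalition can afford another one that all its members prefer. The core describes where this process may stop with everyone satisfied. To regard it as a prediction, one also needs to know that the players can get there from where they stand.

\medskip

When a dominating coalition may disregard the other dissatisfied coalitions, the known results are reassuring. For a weak form of domination, Sengupta and Sengupta~\cite{sengupta} proved that a nonempty core can be reached from every imputation. K\'oczy~\cite{koczy} bounded the number of rounds in terms of the number \(n\) of players, and B\'eal, R\'emila and Solal~\cite{beal} found the optimal bound \(n-1\). In continuous time, the core of a balanced game is the global attractor of the flow that decreases total dissatisfaction~\cite{attraction}. Finally, Grabisch and Sudh\"olter~\cite{grabisch} gave a finite test for the games in which one domination always suffices.

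\medskip

Laplace Mermoud~\cite{steady} drew attention to the fact that a state usually aggrieves several coalitions, which have to agree on a counterproposal. He asked when a state has a dominating state at which no aggrieved coalition is paid less. We call such a domination \emph{steady}. His main theorem identifies, by a balancedness test, the \emph{blind spots} where none exists. The answer depends only on which coalitions are aggrieved. As he points out, this gives only partial information on the formation of the grand coalition: outside a blind spot the players can move, but they may never reach the core. The natural improvement would be a criterion for the states from which successive steady dominations do reach it. We call the set of these states the \emph{basin} of the core.

\medskip

The present paper shows that no effective criterion exists, and determines how complicated the basin can be. An elementary argument shows that the basin of a rational game is a computably enumerable union of rational polyhedra. Our main result is a converse for open sets. Every computably enumerable union of open rational boxes in the unit cube is a section of the basin of a market game with sufficiently many players. All states of the section aggrieve the same coalitions, and the property survives all small perturbations of the worths. In particular, membership in the basin is undecidable in one fixed game. In this game the number of rounds needed has no bound in terms of \(n\), and no computable bound in terms of the initial state.

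\medskip

The statement is in the spirit of Shapley's stable set with an arbitrary closed component~\cite{shapley-component}, although neither the object nor the construction is the same. The first part of the proof follows a known pattern, the simulation of machines by piecewise affine maps~\cite{koiran}, by piecewise constant derivatives~\cite{asarin}, or by constant-rate multi-mode systems~\cite{krishna}. The difficulty specific to games is that nothing can be prescribed exactly. A coalition compares a single sum of payments with its worth, and the steady dominations available at a state, if there are any, fill a set with nonempty interior. We handle this with many copies of the three-player blind spot of~\cite{steady}. They force the payments to satisfy linear relations up to an error, and every error has to be paid for to a group of players from whom nothing can be taken back.

\medskip

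Section~\ref{sec: prelim} collects the definitions and the results we use. Section~\ref{sec: basin} introduces the basin and states the main theorem, whose proof occupies the next three sections. In Section~\ref{sec: motion} we encode an open set by motions in polyhedra, in Section~\ref{sec: rules} we break these motions into elementary rules, and in Section~\ref{sec: clamps} we turn the rules into coalitions. Section~\ref{sec: market} treats the initial state of a market.

\section{Preliminaries}\label{sec: prelim}

A \emph{game} \((N,v)\) consists of a set \(N\) of \(n\) players and a function \(v : 2^N \to \bbR\) with \(v(\emptyset)=0\). We regard the games on \(N\) as the points of \(\bbR^{2^n-1}\). A \emph{coalition} is a nonempty subset of \(N\), and we write \(x(S) = \sum_{i \in S} x_i\). The \emph{states}, or preimputations, are the elements of
\[
X(v) = \{x \in \bbR^N \mid x(N) = v(N)\}.
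\]
A state \(x\) is an \emph{imputation} if \(x_i \geq v(\{i\})\) for all \(i\). The \emph{excess} of \(S\) at \(x\) is \(v(S)-x(S)\), and \(S\) is \emph{aggrieved} if its excess is positive. We denote by \(\phi(x)\) the collection of coalitions aggrieved at \(x\). The states with a given collection \(\phi(x)\) form a \emph{region}, and the \emph{core} \(C(v)\) is the set of states with \(\phi(x)=\emptyset\).

\medskip

A collection \(\calB\) of subcoalitions of \(T\) is \emph{balanced} on \(T\) if there are positive weights \((\lambda_S)_{S \in \calB}\) such that, for each \(i \in T\), the members containing \(i\) have total weight \(1\). It is \emph{minimal} if no proper subcollection is balanced on \(T\), and its weights are then unique.

\begin{theorem}[Bondareva~\cite{bondareva}, Shapley~\cite{shapley-balanced}]\label{th: bs} \leavevmode \newline
The restriction of \(v\) to the subsets of \(T\) has a nonempty core if and only if \(\sum_{S \in \calB} \lambda_S v(S) \leq v(T)\) for every minimal balanced collection \(\calB\) on \(T\).
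\end{theorem}

The game is \emph{balanced} if this holds for \(T=N\), and \emph{totally balanced} if it holds for all \(T\). The totally balanced games are exactly the market games~\cite{shapley-shubik}, and the nonnegative ones are exactly the flow games~\cite{kalai}.

\begin{definition}[von Neumann and Morgenstern~\cite{vnm}] \leavevmode \newline
A state \(y\) \emph{dominates} a state \(x\) via \(S\) if \(y(S) \leq v(S)\) and \(y_i > x_i\) for all \(i \in S\).
\end{definition}

Notice that \(S\) is then aggrieved at \(x\).

\begin{definition}[Laplace Mermoud~\cite{steady}] \leavevmode \newline
The \emph{augmentation cone} of a state \(x\) is
\[
\Aug(x) = \{y \in X(v) \mid y(T) \geq x(T) \text{ for all } T \in \phi(x)\}.
\]
A region other than the core is a \emph{blind spot} if for none of its states \(x\) there exist \(y \in \Aug(x)\) and \(S \in \phi(x)\) with \(y_i > x_i\) for all \(i \in S\).
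\end{definition}

\begin{theorem}[Laplace Mermoud~\cite{steady}]\label{th: blind} \leavevmode \newline
Let \(x\) be a state outside the core of a balanced game, and let \(\calC=\phi(x)\). The region of \(x\) is not a blind spot if and only if, for some \(S \in \calC\), the collection \(\calC \cup \{\{i\} \mid i \in S\}\) contains no balanced collection on \(N\).
\end{theorem}

A \emph{polyhedron} is the solution set of finitely many weak or strict linear inequalities. An \emph{open polyhedron} is one given by strict inequalities. A \emph{form} is a real affine function \(f\), and \(\bar f\) denotes its linear part. Unless indicated otherwise, \(\lVert \cdot \rVert\) is the maximum norm.

\begin{theorem}[Hoffman~\cite{hoffman}]\label{th: hoffman} \leavevmode \newline
For every solvable finite system of linear equations and weak linear inequalities, there is a constant \(\kappa\) such that any point violating each constraint by at most \(\delta\) lies within distance \(\kappa\delta\) of a solution.
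\end{theorem}

A set is \emph{computably enumerable} if some algorithm lists its elements. A subset of \(\bbR^d\) is \emph{effectively open} if it is the union of a computably enumerable family of open boxes with rational corners.

\medskip

A \emph{two-counter automaton} has finitely many control states, among them an initial and an accepting one, and two counters holding natural numbers, initially zero. Each of its finitely many transitions requires a given control state, and requires each counter to be zero or to be positive. It reads either a given letter or nothing, sets a new control state, and adds \(-1\), \(0\) or \(1\) to each counter, never decreasing a zero counter. A word is \emph{accepted} if some computation reads exactly this word and ends in the accepting state.

\begin{theorem}[Minsky~\cite{minsky}, see also {\cite[Section~8.5]{hopcroft}}]\label{th: minsky} \leavevmode \newline
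Every computably enumerable set of words over a finite alphabet is the set of words accepted by some two-counter automaton.
\end{theorem}

\section{Which states lead to the core?}\label{sec: basin}

\begin{definition}
A state \(y\) \emph{steadily dominates} \(x\) if it dominates \(x\) and belongs to \(\Aug(x)\). A \emph{negotiation} of \(r \geq 0\) rounds is a sequence of states \(x^0, \dots, x^r\), each steadily dominating its predecessor. We denote by \(B_r(v)\) the set of states from which a negotiation of at most \(r\) rounds ends in the core. The \emph{basin} of the core is \(B(v) = \bigcup_r B_r(v)\).
\end{definition}

A state outside the core is steadily dominated exactly when it is not in a blind spot, because a short enough step in an improving direction is affordable. Moreover, a domination by a core element is always steady. Hence \(B_1(v)\) is the set of initial states for which the grand coalition forms in the sense of~\cite{steady}, and \(B(v)\) lies between this set and the complement of the blind spots.

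\begin{example}
Let \(N=\{a,b,c,d\}\) and \(v(N)=24\). Give worth \(12\) to the other coalitions containing \(a\) and at least one more player, and worth \(0\) to the remaining ones. The state \(x=(0,8,8,8)\) aggrieves the three pairs containing \(a\). Adding the core constraints of these pairs shows that \(a\) gets at least \(6\) in the core. Since \(6+8>12\), no core element dominates \(x\). However, \((3,9,5,7)\) steadily dominates \(x\) via \(\{a,b\}\), and is itself dominated via \(\{a,c\}\) by the core element \((6,6,6,6)\). So \(x \in B_2(v) \setminus B_1(v)\).
\end{example}

We start with an upper bound on the complexity of the basin.

\begin{proposition}\label{prop: upper}
Each set \(B_r(v)\) is a finite union of polyhedra. If \(v\) is rational, these polyhedra are rational and can be computed from \(v\) and \(r\). If moreover \(\iota : \bbR^d \to X(v)\) is a rational affine map, then \(\{\xi \in (0,1)^d \mid \iota(\xi) \in B(v)\}\) is the union of an effectively open set and of a set covered by rational hyperplanes.
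\end{proposition}

\begin{proof}
The statement that \(x^0, \dots, x^r\) is a negotiation ending in the core is a Boolean combination of linear inequalities. Eliminating \(x^1, \dots, x^r\) by the Fourier--Motzkin method gives the first two claims. The last set is therefore a computably enumerable union of rational polyhedra. The union of their interiors is effectively open, and their other points lie on rational hyperplanes.
\end{proof}

One may want to impose more on a negotiation than we did. Call it \emph{firm} if all its states are imputations and, in each round, the dominating coalition obtains exactly its worth and the payment of every aggrieved coalition strictly increases. Our main result shows that every effectively open set occurs in Proposition~\ref{prop: upper}, whichever of these requirements are added.

\begin{theorem}\label{th: main}
Let \(U \subseteq (0,1)^d\) be effectively open. For every sufficiently large \(n\), there is a nonempty open set \(\calG\) of \(n\)-player games, all totally balanced, with the following property. For each \(v \in \calG\) there is an injective affine map \(\iota : \bbR^d \to X(v)\), rational if \(v\) is rational, such that
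\begin{enumerate}
\item the states \(\iota(\xi)\), \(\xi \in (0,1)^d\), are imputations and lie in a single region, which is neither the core nor a blind spot;
\item if \(\xi \in U\), a firm negotiation leads from \(\iota(\xi)\) to the core;
\item if \(\xi \in (0,1)^d \setminus U\), there are arbitrarily long firm negotiations from \(\iota(\xi)\), but at every state of every negotiation from \(\iota(\xi)\), firm or not, some coalition has excess at least \(1\).
\end{enumerate}
In particular, \(U = \{\xi \in (0,1)^d \mid \iota(\xi) \in B(v)\}\).
\end{theorem}

Before proving it, we draw the consequences for possible extensions of Theorem~\ref{th: blind}.

\begin{corollary}\label{cor: undecidable}
For every sufficiently large \(n\), there is a nonempty open set of totally balanced \(n\)-player games \(v\) for which \(B(v)\) is not semialgebraic and differs from every \(B_r(v)\). For each rational game \(v\) in this set,
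\begin{enumerate}
\item[\(\circ\)] deciding whether a rational imputation belongs to \(B(v)\) is equivalent to the halting problem;
\item[\(\circ\)] there is no computable function \(r\) on the rational imputations such that each of those lying in \(B(v)\) satisfies \(x \in B_{r(x)}(v)\).
\end{enumerate}
\end{corollary}

\begin{proof}
Let \(\calH \subseteq \{0,1,2,\dots\}\) be the halting set, and apply Theorem~\ref{th: main} to
\begin{equation}\label{eq: halting}
U = \bigcup_{l \in \calH} \left( \frac{1}{l+2}, \frac{1}{l+1} \right).
\end{equation}
This set has infinitely many connected components, so \(B(v)\) is not semialgebraic, whereas each \(B_r(v)\) is. Let \(v\) be rational. The rational imputations in \(B(v)\) are computably enumerable by Proposition~\ref{prop: upper}, and \(\iota(2/(2l+3)) \in B(v)\) if and only if \(l \in \calH\). A computable bound on the number of rounds would make membership decidable, again by Proposition~\ref{prop: upper}.
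\end{proof}

Negotiations are preserved by positive scaling, so the game may be given integer worths.

\begin{example}
Let \(\alpha = \sum_{l \in \calH} 4^{-l-1}\). The interval \((0,\alpha)\) is effectively open. Hence some market game with integer worths has an open segment of imputations, with rational ends, along which the core can be reached exactly when the parameter is below \(\alpha\). This threshold is not a computable number.
\end{example}

\section{Motion systems}\label{sec: motion}

From now on, \(U \subseteq (0,1)^d\) is a fixed effectively open set and \(\xi\) denotes a point of \((0,1)^d\). We first recognize \(U\) with a variant of the multi-mode systems of~\cite{krishna}, in which each mode has its own open domain.

\begin{definition}
A \emph{motion system} in \(\bbR^\nu\) is a finite set \(A\) of \emph{modes}, where each \(a \in A\) has a direction \(h_a \in \bbZ^\nu\) and a bounded open rational polyhedron \(Q_a\). A \emph{move} in mode \(a\) goes from a point \(z \in Q_a\) to a point \(z + t h_a \in Q_a\) with \(t \geq 0\). The first coordinate \(z_1\) is called the \emph{flag}.
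\end{definition}

\begin{lemma}\label{lem: motion}
There are a motion system and an injective rational affine map \(\xi \mapsto z(\xi)\), with flag identically \(0\), such that
\begin{enumerate}
\item[\(\circ\)] if \(\xi \in U\), a point with flag \(3\) is reachable from \(z(\xi)\) by finitely many moves;
\item[\(\circ\)] if \(\xi \notin U\), every point reachable from \(z(\xi)\) has flag \(0\).
\end{enumerate}
\end{lemma}

\begin{proof}
We begin by describing \(U\) with words. For a letter \(\alpha \in \{0,1,2\}^d\), let \(\psi_\alpha(\chi) = 2\chi - \alpha/2\). The preimages of \((0,1)^d\) under these maps are open cubes of side \(1/2\) whose union is \((0,1)^d\). For a word \(\omega = \alpha_1 \cdots \alpha_l\), let \(I_\omega\) be the set of points of \((0,1)^d\) that stay in \((0,1)^d\) when \(\psi_{\alpha_1}, \dots, \psi_{\alpha_l}\) are applied in turn. The sets \(I_\omega\) with \(\omega\) of length \(l\) are open rational cubes of side \(2^{-l}\), and they cover \((0,1)^d\). Let \(\calL\) be the set of words \(\omega\) such that \(I_\omega\) is contained in one of the boxes enumerated for \(U\). Then \(\calL\) is computably enumerable and \(U = \bigcup_{\omega \in \calL} I_\omega\).

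\medskip

By Theorem~\ref{th: minsky}, a two-counter automaton accepts \(\calL\). Number its control states by integers, \(q_0\) being initial and \(q_*\) accepting. We represent a control state \(q\), counter values \(n_1, n_2\) and a point \(\chi \in (0,1)^d\) by
\[
w = (q, 2^{-n_1}, 2^{-n_2}, \chi) \in \bbR^{d+3}.
\]
With each transition \(e\), we associate an open rational polyhedron \(P_e\) and a rational affine map \(F_e\). The polyhedron requires the first coordinate to be at distance less than \(1/2\) from the required control state. It requires a counter coordinate to be greater than \(3/4\) if the counter must be zero, and less than \(3/4\) otherwise. If \(e\) reads \(\alpha\), it also requires \(\psi_\alpha(\chi) \in (0,1)^d\). The map \(F_e\) writes the new control state, multiplies each counter coordinate by \(2\), \(1\) or \(1/2\) as appropriate, and applies \(\psi_\alpha\) to \(\chi\) if \(e\) reads \(\alpha\). Let \(P_* = \{w \mid \lvert w_1 - q_* \rvert < 1/2\}\).

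Let \(Y(\xi)\) be the set of points obtained from \(w(\xi) = (q_0,1,1,\xi)\) by finitely many operations \(w \mapsto F_e(w)\) with \(w \in P_e\). These sequences of operations correspond to the computations reading a word \(\omega\) with \(\xi \in I_\omega\). Hence \(Y(\xi)\) meets \(P_*\) if and only if \(\xi \in U\). Fix an integer \(b \geq 4\) such that \(\lVert w \rVert < b\) on all the sets \(Y(\xi)\).

\medskip

Open conditions cannot force an exact evaluation of \(F_e\), so we keep track of an error bound. A \emph{record} is a pair \(p = (w,r) \in \bbR^{d+3} \times \bbR\). It is \emph{valid} if some point of \(Y(\xi)\) is at distance at most \(r\) from \(w\). It \emph{fits} \(P_e\), or \(P_*\), if \(\ell(w) + \lVert \bar\ell \rVert_1 \, r < 0\) for each inequality \(\ell < 0\) defining this polyhedron. Let the integer \(\lambda\) be a Lipschitz constant for all the maps \(F_e\). For \(p' = (w',r')\), write \(p \to_e p'\) if
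\[
p \text{ fits } P_e \qquad \text{and} \qquad \lVert w' - F_e(w) \rVert + \lambda r < r'.
\]
This relation is an open rational polyhedron. If \(p \to_e p'\) and \(\tilde w \in Y(\xi)\) shows that \(p\) is valid, then \(\tilde w \in P_e\), and \(F_e(\tilde w)\) shows that \(p'\) is valid. Likewise, a valid record can fit \(P_*\) only if \(\xi \in U\).

The motion system acts on points \(z = (z_1, \pi, p, p')\), where \(\pi\) is real and \(p, p'\) are records. Its modes are listed below, every domain being intersected with \((-b,b)^\nu\).
\begin{center}
\begin{tabular}{ll}
\toprule
direction & domain \\
\midrule
increase or decrease one coordinate of \(p'\) & \(\pi < 1/3\) \\
increase or decrease one coordinate of \(p\) & \(\pi > 2/3\) \\
increase \(\pi\) (one mode for each \(e\)) & \(p \to_e p'\) \\
decrease \(\pi\) (one mode for each \(e\)) & \(p' \to_e p\) \\
increase \(z_1\) & \(\pi < 1/3\) and \(p\) fits \(P_*\) \\
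increase \(z_1\) & \(\pi > 2/3\) and \(p'\) fits \(P_*\) \\
\bottomrule
\end{tabular}
\end{center}
The point \(z(\xi)\) has \(z_1 = \pi = 0\) and \(p = p' = (w(\xi), 0)\).

We claim that, at every reachable point, \(p\) is valid if \(\pi \leq 2/3\) and \(p'\) is valid if \(\pi \geq 1/3\). The moves that leave \(\pi\) unchanged clearly preserve this property. Consider a move increasing \(\pi\). If it starts with \(\pi \leq 2/3\), then \(p\) is valid, and so is \(p'\). Otherwise \(p'\) is valid and \(\pi\) stays above \(2/3\). The moves decreasing \(\pi\) are symmetric. This proves the claim, and therefore the flag cannot change when \(\xi \notin U\).

If \(\xi \in U\), take a sequence of operations leading from \(w^0 = w(\xi)\) through \(w^1, w^2, \dots\) to \(w^l \in P_*\). Put \(p^i = (w^i, r_i)\), where \(r_0 = 0\) and \(r_{i+1} = \lambda r_i + \varepsilon\). For small \(\varepsilon > 0\), all \(r_i\) are less than \(1\), each \(p^i\) with \(i<l\) satisfies \(p^i \to_e p^{i+1}\) for some \(e\), and \(p^l\) fits \(P_*\). We write \(p^1\) in the second record, one coordinate at a time, and increase \(\pi\) to \(1\). We then write \(p^2\) in the first record and decrease \(\pi\) to \(0\), and so on. At the end we increase the flag to \(3\).
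\end{proof}

\section{Guards and walls}\label{sec: rules}

A move is limited by all the inequalities of \(Q_a\), at both of its ends. A domination is limited by only one inequality at its end, namely affordability, while the other coalitions intervene only if they are aggrieved at its start. In this section we rewrite the motion system of Lemma~\ref{lem: motion} in this form. The \emph{guard} of a rule will stand for affordability, and its \emph{walls} for the vetoes of other coalitions.

\medskip

Write \(Q_a = \{z \mid \ell(z) < 0 \text{ for all } \ell \in \Lambda_a\}\), where \(\Lambda_a\) is a finite set of forms with integer coefficients. The cube \(Z = [-b,b]^\nu\) contains all the \(Q_a\) and all the \(z(\xi)\). Choose integers \(\theta \geq 1\) and \(R \geq 2\) such that
\[
\lvert \bar\ell(h_a) \rvert \leq \theta \quad \text{and} \quad \ell(z) + 2\theta + 1 < R \qquad \text{for all } a \in A, \ \ell \in \Lambda_a, \ z \in Z.
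\]
Let \(A' = A \cup \{\circ\}\), where \(\circ\) is a new symbol. A \emph{configuration} is a vector \(c = (z, \rho, \tau, (s_a)_{a \in A'})\), consisting of a point \(z\), a step length \(\rho\), a timer \(\tau\) and switches \(s_a\). The initial configuration \(c(\xi)\) has \(z = z(\xi)\), \(\rho = 1\), \(\tau = 0\) and all switches equal to \(R\). It belongs to the compact set
\[
\Gamma = Z \times [0,1] \times [0,1] \times [0,R]^{A'}.
\]

Each \emph{rule} \(j\) has a direction \(h_j\), a guard \(g_j\) and a set of walls \(\calW_j\). The directions and guards are as follows, where \(e_\rho, e_\tau, e_{s_a}\) are unit vectors.
\begin{center}
\begin{tabular}{lll}
\toprule
rule \(j\) & direction \(h_j\) & guard \(g_j\) \\
\midrule
\(\Rmove_a\), \(a \in A\) & \(h_a + e_\tau\) & \(\tau - \rho + s_a\) \\
\(\Rmove_\circ\) & \(e_\tau - e_\rho\) & \(\tau - \rho + s_\circ\) \\
\(\Ropen_a\), \(a \in A'\) & \(-e_{s_a}\) & \(-s_a\) \\
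\(\Rclose_a\), \(a \in A'\) & \(e_{s_a}\) & \(s_a - R\) \\
\(\Rreset\) & \(-e_\tau\) & \(-\tau\) \\
\bottomrule
\end{tabular}
\end{center}
For \(a \in A\), the walls of \(\Rmove_a\) are the forms
\[
k(c) = \ell(z) - \bar\ell(h_a)\, \tau + (\theta+1)\rho - s_a, \qquad \ell \in \Lambda_a.
\]
The other rules have no walls. For every rule \(j\), we have
\begin{equation}\label{eq: rule}
\bar g_j(h_j) > 0 \qquad \text{and} \qquad \bar k(h_j) = 0 \ \text{ for all } k \in \calW_j.
\end{equation}
Moreover, by the choice of \(R\), every wall \(k\) of \(\Rmove_a\) satisfies
\begin{equation}\label{eq: off}
k(c) < 0 \qquad \text{whenever } c \in \Gamma \text{ and } s_a = R.
\end{equation}

We use the rules in two ways. The first is permissive, and will cover everything the coalitions are able to do.

\begin{definition}
A \emph{loose step} by rule \(j\) goes from \(c\) to \(c' = c + t h_j\), where \(t \geq 0\), \(g_j(c') < 0\), and \(k(c) + g_j(c') < 0\) for all \(k \in \calW_j\).
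\end{definition}

\begin{lemma}\label{lem: loose}
Every configuration obtained from \(c(\xi)\) by loose steps belongs to \(\Gamma\), and its component \(z\) is reachable from \(z(\xi)\) in the motion system.
\end{lemma}

\begin{proof}
Let \(c\) have both properties and consider a loose step from \(c\) to \(c'\). The rules \(\Ropen_a\) and \(\Rreset\) decrease one coordinate and leave it positive, and \(\Rclose_a\) increases \(s_a\) and leaves it below \(R\). For \(\Rmove_a\) with \(a \in A'\), the guard and \(s_a \geq 0\) give
\[
0 \leq \tau \leq \tau' < \rho' \leq \rho \leq 1.
\]
It remains to show that \(z, z' \in Q_a\) when \(a \in A\). In this case \(\rho' = \rho\). For \(\ell \in \Lambda_a\) and the corresponding wall \(k\),
\[
0 > k(c) + g_j(c') = \ell(z) - \bar\ell(h_a)\,\tau + \theta\rho + \tau' \geq \ell(z),
\]
because \(\lvert \bar\ell(h_a) \rvert \tau \leq \theta\rho\). Since \(k(c') = k(c)\) by~\eqref{eq: rule}, the same computation with \(z', \tau'\) in place of \(z, \tau\) gives \(\ell(z') < 0\).
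\end{proof}

The second way is restrictive, and will produce firm negotiations.

\begin{definition}
A \emph{regular run} from \(c(\xi)\) consists of configurations \(c^0 = c(\xi), c^1, \dots, c^r\), rules \(j_1, \dots, j_r\) and a number \(\varepsilon > 0\) with \(r\varepsilon \leq 1\), such that
\begin{enumerate}
\item[(R1)] \(c^i = c^{i-1} + t_i h_{j_i}\) with \(t_i > 0\), and \(g_{j_i}(c^i) = -i\varepsilon\), for \(1 \leq i \leq r\);
\item[(R2)] \(k(c^i) < -i\varepsilon\) for every wall \(k\) of every rule and \(0 \leq i \leq r\);
\item[(R3)] \(g_j(c^{i-1}) \geq -(i-1)\varepsilon\) whenever \(1 \leq i \leq r\) and \(\bar g_j(h_{j_i}) < 0\).
\end{enumerate}
\end{definition}

The steps of a regular run are loose steps, so the run stays in \(\Gamma\).

\begin{lemma}\label{lem: regular}
There are arbitrarily long regular runs from \(c(\xi)\). If \(\xi \in U\), there is one ending with a flag greater than \(2\).
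\end{lemma}

\begin{proof}
For \(a \in A'\), call \emph{block \(a\)} the sequence of rules \(\Ropen_a\), \(\Rmove_a\), \(\Rclose_a\), \(\Rreset\). Fix a sequence of blocks. For each \(\varepsilon \geq 0\), the equations in (R1) determine the \(t_i\) and the \(c^i\) uniquely, by~\eqref{eq: rule}, and these depend continuously on \(\varepsilon\).

Consider first \(\varepsilon = 0\). Each block then starts and ends with \(\tau = 0\) and all switches at \(R\), and all the \(t_i\) are positive. Block \(\circ\) halves \(\rho\), and block \(a \in A\) replaces \(z\) by \(z + \rho h_a\). Call the sequence \emph{safe} if, for each of its blocks \(a \in A\), the positions \(z\) before and after the block satisfy
\begin{equation}\label{eq: safe}
\ell(z) + (\theta+1)\rho < 0 \qquad \text{for all } \ell \in \Lambda_a.
\end{equation}
For a safe sequence, all the \(c^i\) are in \(\Gamma\) and all walls are negative at all of them. Indeed, \eqref{eq: off} applies to the walls of \(\Rmove_a\) except just before and just after an application of \(\Rmove_a\). At these two configurations, the value of the wall is the left-hand side of~\eqref{eq: safe} at the position before the block.

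\medskip

We claim that a safe sequence gives a regular run for all small \(\varepsilon > 0\). Conditions (R1) and (R2) follow by continuity. For (R3), the table of rules shows that \(\bar g_j(h_{j_i}) < 0\) only in the following cases.
\begin{enumerate}
\item[\(\circ\)] \(j = \Rmove_a\), and \(j_i\) is \(\Ropen_a\) or \(\Rreset\). For \(\varepsilon = 0\), the configuration \(c^{i-1}\) has \(s_a = R\), so \(g_j(c^{i-1}) \geq R - 1 > 0\). This value stays positive for small \(\varepsilon\).
\item[\(\circ\)] \((j, j_i)\) is \((\Rclose_a, \Ropen_a)\), \((\Ropen_a, \Rclose_a)\) or \((\Rreset, \Rmove_a)\). Here \(g_j\) involves a single coordinate. Either this coordinate has not yet changed and \(g_j(c^{i-1}) = 0\), or it was last changed by rule \(j\) itself, at a step \(i' \leq i-1\), and \(g_j(c^{i-1}) = -i'\varepsilon\).
\end{enumerate}
This proves the claim. Any sequence of blocks \(\circ\) is safe, which gives the first statement.

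\medskip

Let \(\xi \in U\), and take moves in modes \(a_1, \dots, a_m\), of durations \(T_1, \dots, T_m\), leading from \(z(\xi)\) to flag \(3\). Use \(l\) blocks \(\circ\), so that \(\rho = 2^{-l}\), and then \(\lfloor T_i/\rho \rfloor\) blocks \(a_i\) for \(i = 1, \dots, m\) in turn. For \(\varepsilon = 0\), the positions visited by the \(i\)-th group of blocks are within distance \(\rho \sum_{i'} \lVert h_{a_{i'}} \rVert\) of the segment covered by the \(i\)-th move. This segment is a compact subset of the open set \(Q_{a_i}\). For large \(l\), the sequence is therefore safe and ends with a flag greater than \(2\). The last inequality persists for small \(\varepsilon > 0\).
\end{proof}

\section{Clamps}\label{sec: clamps}

In the three-player blind spot of~\cite{steady}, the aggrieved coalitions are \(\{a,b\}\) and \(\{a,c\}\). More generally, let \(E\) be a coalition and \(m \notin E\) a player, with \(E \cup \{m\} \neq N\). If both \(N \setminus E\) and \(E \cup \{m\}\) are aggrieved at \(x\), then every steady domination \(y = x + \sigma\) satisfies
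\begin{equation}\label{eq: clamp}
-\sigma_m \leq \sigma(E) \leq 0.
\end{equation}
Neither coalition can be the dominating one, since each contains the complement of the other, and the total payment of that complement cannot increase. Together they hold the payment of \(E\) almost fixed while other coalitions act, and any change in it has to be paid for to \(m\). We now build the game of Theorem~\ref{th: main} from such pairs.

\subsection*{The players}

We start with a set \(O\) of \emph{ordinary} players. Each \(p \in O\) is labelled by a form \(f_p\) on configurations, with integer coefficients. For each rule \(j\), we create a separate set \(O_j\) consisting of
\begin{enumerate}
\item[\(\circ\)] a player \(p_j\) labelled \(g_j\);
\item[\(\circ\)] for each \(k \in \calW_j\), a player \(p_k\) labelled \(k\) and a player labelled \(-k\);
\item[\(\circ\)] two players labelled \(\ell\) and \(-\ell\), for each \(\ell\) in a basis, chosen with integer coefficients, of the space of linear forms vanishing at \(h_j\).
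\end{enumerate}
Then \(\sum_{p \in O_j} f_p = g_j\). By~\eqref{eq: rule}, for any vector \(h\),
\begin{equation}\label{eq: ray}
\bar f_p(h) \geq 0 \text{ for all } p \in O_j \quad \Longleftrightarrow \quad h = t h_j \text{ for some } t \geq 0.
\end{equation}
The remaining ordinary players are the \emph{base} players. For each coordinate \(c_i\) of a configuration, we take \(b'\) players labelled \(c_i\) and \(b'\) players labelled \(-c_i\), where \(b' \geq 1\) bounds the absolute values of the coefficients of all the labels above. Let \(p_*\) be a base player labelled \(-z_1\).

\medskip

Let \(\calD\) be the family of subsets of \(O\) consisting of the empty set, all pairs of base players with opposite labels, and one further set for each \(p \in \bigcup_j O_j\). If \(\bar f_p = \sum_i \alpha_i c_i\), this set consists of \(p\) and, for each \(i\), of \(\lvert \alpha_i \rvert\) base players labelled \(-\operatorname{sign}(\alpha_i)\, c_i\).

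A vector \(\sigma \in \bbR^O\) satisfies \(\sigma(D) = 0\) for all \(D \in \calD\) if and only if \(\sigma = (\bar f_p(h))_{p \in O}\) for some \(h\). Indeed, the pairs say that this holds on the base players, and the further sets then determine the other coordinates. By~\eqref{eq: ray} and Theorem~\ref{th: hoffman}, there is \(\kappa \geq 1\) such that, for every rule \(j\) and every \(\delta \geq 0\),
\begin{equation}\label{eq: hoffman}
\begin{gathered}
\text{if } \sigma_p \geq 0 \text{ on } O_j \text{ and } \lvert \sigma(D) \rvert \leq \delta \text{ for all } D \in \calD, \\
\text{then some } t \geq 0 \text{ satisfies } \lvert \sigma_p - t \bar f_p(h_j) \rvert \leq \kappa\delta \text{ for all } p \in O.
\end{gathered}
\end{equation}

Let \(\beta \geq 1\) bound all the \(\lvert f_p \rvert\) on \(\Gamma\), and let \(\mu\) be any integer with
\begin{equation}\label{eq: mu}
\mu \geq 2\kappa \max\{ \lvert O \rvert, \beta \}.
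\end{equation}
We add a set \(M\) of \(\mu\) players, called \emph{meters}, and four more players:
\[
N = O \cup M \cup \{o, o', u, u'\}.
\]
Since \(O\), \(\kappa\) and \(\beta\) do not depend on \(\mu\), every sufficiently large \(n\) is obtained. We work with games such that \(v(N) = 0\). Player \(o'\) serves to balance the accounts: when we define a state or a transfer, its coordinate \(o'\) is chosen so that the total is zero.

\begin{definition}
A state \(x\) \emph{represents} a configuration \(c\) if
\begin{enumerate}
\item[(a)] \(x_i \geq 0\) for \(i \in M \cup \{u,u'\}\), and \(x(M)/2 + x_u + x_{u'} \leq \beta\);
\item[(b)] \(\lvert x_o + x_u \rvert \leq x(M)/\mu\);
\item[(c)] \(\lvert x_p - f_p(c) \rvert \leq \kappa\, x(M)/\mu\) for all \(p \in O\).
\end{enumerate}
\end{definition}

For instance, \(c\) is represented by the state \(x[c]\) that pays \(f_p(c)\) to each \(p \in O\) and \(0\) to each player of \(M \cup \{o,u,u'\}\). The set \(\Omega\) of states representing some configuration of \(\Gamma\) is bounded. Fix an integer \(K \geq 1\) such that \(\lvert x(T) \rvert \leq K\) for all \(x \in \Omega\) and all \(T \subseteq N\).

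\subsection*{The worths}

For \(D \in \calD\), put \(E_D = D \cup \{o,u\}\). The following coalitions are called \emph{listed}, and all other proper coalitions, including the singletons, are \emph{unlisted}.
\begin{center}
\begin{tabular}{lll}
\toprule
name & coalition & worth \\
\midrule
actors & \(S_j = O_j \cup M \cup \{u,u'\}\), for each rule \(j\) & \(0\) \\
wall coalitions & \(W_k = N \setminus \{p_k\}\), for each wall \(k\) & \(0\) \\
exit & \(H = \{p_*, u, u'\}\) & \(-1\) \\
clamps & \(N \setminus E_D\) and \(E_D \cup \{m\}\), for \(D \in \calD\), \(m \in M\) & in \([2K, 4K]\) \\
\bottomrule
\end{tabular}
\end{center}

For \(x \in \Omega\) with \(x(H) < -1\), put \(e = -1 - x(H) \in (0,K)\). Let \(\hat x\) be the state obtained from \(x\) by giving \(e/3\) to each player of \(H\), giving \(11K\) to each meter, and taking \(6K\) from \(o\). Fix an integer \(K' \geq 1\) such that every coalition is paid at least \(-K'\) at all states of \(\Omega\) and at all these states \(\hat x\).

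\begin{definition}
A game on \(N\) is \emph{admissible} if \(v(N) = 0\), the listed coalitions have worths as in the table, and every unlisted coalition has worth at most \(-K'\).
\end{definition}

In an admissible game, at every state of \(\Omega\), all clamps have excess at least \(K\) and no unlisted coalition is aggrieved. In particular, these states are imputations. The coalition \(W_k\) is aggrieved at \(x\) exactly when \(x_{p_k} > 0\). In the next three lemmas, \(v\) is any admissible game.

\begin{lemma}\label{lem: exit}
If \(x \in \Omega\) aggrieves \(H\) and no wall coalition, then \(\hat x\) belongs to the core, dominates \(x\) via \(H\), and satisfies \(\hat x(H) = v(H)\).
\end{lemma}

\begin{proof}
The players of \(H\) strictly gain, and \(\hat x(H) = -1\). The payments of the players \(p_k\) are unchanged, and each actor gets at least \(-K + 11K\). Since \(-7K \leq \hat x(E_D) \leq -4K\), each clamp gets at least \(4K\). The unlisted coalitions are satisfied by the choice of \(K'\).
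\end{proof}

The next lemma is the heart of the proof. The errors of successive rounds add up, and there is no bound on the number of rounds. But each actor contains all the meters, so it must be able to afford the price of all past errors, and this price exceeds any advantage that it can draw from them.

\begin{lemma}\label{lem: sound}
If \(\xi \notin U\), every negotiation from \(x[c(\xi)]\) stays in \(\Omega\).
\end{lemma}

\begin{proof}
We show by induction that each state of the negotiation represents a configuration obtained from \(c(\xi)\) by loose steps. This suffices by Lemma~\ref{lem: loose}, and it holds for the first state. Let \(x\) represent such a configuration \(c\), and let \(y = x + \sigma\) steadily dominate \(x\) via \(S\). Then \(x \in \Omega\), and the flag of \(c\) is \(0\) by Lemmas~\ref{lem: motion} and~\ref{lem: loose}.

All clamps are aggrieved at \(x\), so~\eqref{eq: clamp} holds for every \(E_D\) and every meter. Put \(\delta = \sigma(M)/\mu\). Averaging over the meters gives \(-\delta \leq \sigma(E_D) \leq 0\). Since \(E_\emptyset = \{o,u\}\) and \(\sigma(D) = \sigma(E_D) - \sigma(E_\emptyset)\), we obtain
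\begin{equation}\label{eq: small}
\lvert \sigma_o + \sigma_u \rvert \leq \delta \qquad \text{and} \qquad \lvert \sigma(D) \rvert \leq \delta \ \text{ for all } D \in \calD.
\end{equation}

We now identify \(S\). It is aggrieved at \(x\), hence listed. It is not a clamp, as observed after~\eqref{eq: clamp}. It is not a wall coalition, because these contain \(E_\emptyset\) and \(\sigma(E_\emptyset) \leq 0\). Nor is it \(H\), because \(f_{p_*}(c) = 0\), so that (a), (c) and~\eqref{eq: mu} give
\[
x(H) \geq x_{p_*} \geq -\kappa\, x(M)/\mu \geq -2\kappa\beta/\mu \geq -1.
\]
So \(S = S_j\) for some rule \(j\), and \(\sigma\) is positive on \(O_j \cup M \cup \{u,u'\}\).

Let \(t \geq 0\) be given by~\eqref{eq: hoffman} and~\eqref{eq: small}, and put \(c' = c + t h_j\). Since \(y(M)/\mu = x(M)/\mu + \delta\), conditions (b) and (c) hold for \(y\) and \(c'\). Also, \(y\) is positive on \(M \cup \{u,u'\}\). By affordability, (c) and~\eqref{eq: mu},
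\begin{equation}\label{eq: afford}
\begin{split}
0 \geq y(S_j) &\geq g_j(c') - \lvert O_j \rvert \, \kappa\, y(M)/\mu + y(M) + y_u + y_{u'} \\
&\geq g_j(c') + y(M)/2 + y_u + y_{u'}.
\end{split}
\end{equation}
In particular, \(g_j(c') < -y(M)/2 < 0\).

Let \(k \in \calW_j\). As \(p_k \in S_j\), we have \(\sigma(W_k) = -\sigma_{p_k} < 0\). The domination is steady, so \(W_k\) is not aggrieved at \(x\), that is, \(x_{p_k} \leq 0\). Hence
\[
k(c) \leq \kappa\, x(M)/\mu \leq y(M)/2 < -g_j(c').
\]
The step from \(c\) to \(c'\) is therefore loose. By Lemma~\ref{lem: loose}, \(c' \in \Gamma\), so \(g_j(c') = f_{p_j}(c') \geq -\beta\). Now~\eqref{eq: afford} gives (a), and \(y\) represents \(c'\).
\end{proof}

\begin{lemma}\label{lem: complete}
If \(\xi \in U\), a firm negotiation leads from \(x[c(\xi)]\) to the core. If \(\xi \notin U\), there are arbitrarily long firm negotiations from \(x[c(\xi)]\).
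\end{lemma}

\begin{proof}
Consider the transfer that gives \(1/\lvert O_j \rvert\) to each player of each \(O_j\), nothing to the base players, \(1\) to each of \(u\) and \(u'\), \(3\) to each meter, and \(-3\) to \(o\). It gives each \(D \in \calD\) an amount in \([0,1]\), hence each \(E_D\) an amount in \([-2,-1]\), hence each clamp a positive amount. It gives each actor \(3\mu + 3\). Let \(\eta\) be this transfer divided by \(3\mu+3\).

Given a regular run from \(c(\xi)\), put
\[
x^i = x[c^i] + i\varepsilon\eta, \qquad \text{so that} \qquad x^i(S_j) = g_j(c^i) + i\varepsilon \ \text{ for every rule } j.
\]
With \(s = i\varepsilon/(3\mu+3)\), we have \(x^i(M)/\mu = 3s\), \(\lvert x^i_o + x^i_u \rvert = 2s\), \(\lvert x^i_p - f_p(c^i) \rvert \leq s\) for \(p \in O\), and \(x^i(M) + x^i_u + x^i_{u'} \leq i\varepsilon \leq 1\). So \(x^i\) represents \(c^i\) and belongs to \(\Omega\). By (R2), it aggrieves no wall coalition.

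Suppose that \(H\) is not aggrieved at \(x^{i-1}\). We check that the round from \(x^{i-1}\) to \(x^i\) is firm. Let \(\sigma = x^i - x^{i-1}\). By~\eqref{eq: ray}, and because \(\eta\) is positive on \(S_{j_i}\), every player of \(S_{j_i}\) strictly gains. By (R1), \(x^i(S_{j_i}) = 0 = v(S_{j_i})\). The coalitions aggrieved at \(x^{i-1}\) are clamps or actors. For a clamp \(T\), the payment \(x[c](T)\) does not depend on \(c\), so \(\sigma(T) = \varepsilon\eta(T) > 0\). If \(S_j\) is aggrieved, then \(g_j(c^{i-1}) < -(i-1)\varepsilon\). Hence \(\bar g_j(h_{j_i}) \geq 0\) by (R3), and
\[
\sigma(S_j) = t_i\, \bar g_j(h_{j_i}) + \varepsilon > 0.
\]

Thus \(x^0, x^1, \dots\) is a firm negotiation up to the first state that aggrieves \(H\), or up to \(x^r\) if there is none. If \(\xi \notin U\), all flags are \(0\), so \(x^i(H) \geq 0\) throughout, and Lemma~\ref{lem: regular} gives arbitrarily long firm negotiations. If \(\xi \in U\), take a run ending with a flag greater than \(2\). Then \(x^r(H) < -2 + r\varepsilon \leq -1\). We stop at the first state aggrieving \(H\) and add the round given by Lemma~\ref{lem: exit}. This round is firm, since every aggrieved coalition strictly gains on entering the core.
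\end{proof}

It remains to find totally balanced admissible games. The players \(u\) and \(u'\) were included for this purpose.

\begin{lemma}\label{lem: balanced}
There is an admissible game \(v_0\) with integer worths, in which the clamps have worth \(3K\) and the unlisted coalitions have worth less than \(-K'\), such that all games close enough to \(v_0\) are totally balanced.
\end{lemma}

\begin{proof}
We first show that a balanced collection \(\calB\) on a coalition \(T\) that consists of listed coalitions is equal to \(\{T\}\). It suffices to show that its total weight is \(1\), since every player of \(T\) then belongs to every member. If \(o' \notin T\), each member is an actor, the exit, or of the form \(E_D \cup \{m\}\). All of these contain \(u\), so the total weight is \(1\). If \(o' \in T\), the members containing \(o'\) have total weight \(1\). They are of the form \(W_k\) or \(N \setminus E_D\), so they all contain \(M \cup \{u'\}\). Every other listed coalition meets \(M \cup \{u'\}\), and therefore cannot belong to \(\calB\). Again the total weight is \(1\).

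Let \(\gamma \in (0,1]\) be the least weight occurring in a minimal balanced collection on a subset of \(N\). Put \(L_n = K'+1\), and choose integers \(L_{n-1}, \dots, L_1\) successively so that
\[
\gamma L_{l-1} > 3nK + L_l.
\]
Let \(v_0\) be the admissible game with worth \(3K\) on the clamps and \(-L_{\lvert S \rvert}\) on each unlisted \(S\). Then \(-L_{\lvert S \rvert} \leq v_0(S) \leq 3K\) for every coalition \(S\).

Let \(\calB \neq \{T\}\) be a minimal balanced collection on \(T\). Its members are proper subsets of \(T\), at least one of them is unlisted, and its total weight is at most \(n\). Hence
\[
\sum_{S \in \calB} \lambda_S v_0(S) \leq 3nK - \gamma L_{\lvert T \rvert - 1} < -L_{\lvert T \rvert} \leq v_0(T).
\]
These finitely many strict inequalities also hold near \(v_0\), and Theorem~\ref{th: bs} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main}]
First let \(v\) be admissible, and put \(\iota_0(\xi) = x[c(\xi)]\). This defines a rational affine map, which is injective because the payments of the base players determine the configuration. By~\eqref{eq: off} and the table of rules, the coalitions aggrieved at \(\iota_0(\xi)\) are the clamps and the actors of the rules \(\Ropen_a\), whatever \(\xi\) is. Statements (2) and (3) follow from Lemmas~\ref{lem: sound} and~\ref{lem: complete}, since the clamps have excess at least \(K \geq 1\) on \(\Omega\). They show that \(\iota_0(\xi)\) is steadily dominated, so its region is not a blind spot. This gives (1).

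Now let \(v = v_0 + \Delta\) be any game close to \(v_0\). Define \(t \in \bbR^N\) by
\[
t_{p_k} = \Delta(N) - \Delta(W_k), \qquad t_{p_j} = \Delta(S_j) - \sum_{k \in \calW_j} t_{p_k}, \qquad t_{p_*} = \Delta(H),
\]
with \(t_{o'}\) chosen so that \(t(N) = \Delta(N)\), and all other coordinates zero. The game \(v'(T) = v(T) - t(T)\) agrees with \(v_0\) on \(N\), the actors, the wall coalitions and the exit. It tends to \(v_0\) as \(\Delta\) tends to \(0\). By Lemma~\ref{lem: balanced}, there is an open neighbourhood \(\calG\) of \(v_0\) on which \(v\) is totally balanced and \(v'\) is admissible. Translation by \(t\) maps \(X(v')\) onto \(X(v)\), and preserves excesses and differences of states. Hence \(\iota = \iota_0 + t\) has properties (1)--(3) for \(v\), and it is rational if \(v\) is.
\end{proof}

\begin{remark}
Steadiness is what makes the problem hard in these games. Let \(v\) be admissible, and let \(c\) be \(c(\xi)\) with its flag replaced by \(3\). Starting from \(x[c]\), give a small \(s > 0\) to each of \(o\) and \(u\), and \(2s\) to each meter. The resulting state represents \(c\) and dominates \(x[c(\xi)]\) via any clamp \(\{o,u,m\}\). By~\eqref{eq: off}, Lemma~\ref{lem: exit} applies to it. So two ordinary dominations lead from \(x[c(\xi)]\) to the core, for every \(\xi\).
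\end{remark}

\section{Applications to market games}\label{sec: market}

So far the game was fixed and the initial state varied. In a market, the data also suggest an initial state. The one proposed in~\cite{steady} gives each trader the utility of her endowment, which is \(v(\{i\})\), and an equal share of the gains from trade:
\begin{equation}\label{eq: initial}
x_i = v(\{i\}) + \frac{1}{n} \Big( v(N) - \sum_{i' \in N} v(\{i'\}) \Big).
\end{equation}
When all singletons have worth zero, this is the equal division of \(v(N)\). Theorem~\ref{th: blind} decides whether this state lies in a blind spot. Whether it lies in the basin is undecidable, even for a fixed number of traders.

\begin{corollary}
For every sufficiently large \(n\), no algorithm decides, given a totally balanced \(n\)-player game \(v\) with nonnegative integer worths and \(v(\{i\}) = 0\) for all \(i\), whether the equal division of \(v(N)\) belongs to \(B(v)\).
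\end{corollary}

\begin{proof}
Take \(U\) as in~\eqref{eq: halting} and the corresponding game \(v_0\) of Lemma~\ref{lem: balanced}. Given \(l\), let \(\xi = 2/(2l+3)\) and \(x = x[c(\xi)]\). Define \(v_l\) by
\[
v_l(\{i\}) = x_i - K - L_1 \quad \text{for } i \in N, \qquad v_l(S) = v_0(S) \quad \text{for } \lvert S \rvert \geq 2.
\]
Since \(x_i \leq K\), we have only lowered the worths of singletons. So \(v_l\) is admissible and totally balanced. As \(x(N) = v_l(N) = 0\), formula~\eqref{eq: initial} for \(v_l\) returns \(x\). By Lemmas~\ref{lem: sound} and~\ref{lem: complete}, \(x \in B(v_l)\) if and only if \(l \in \calH\).

Subtract \(\sum_{i \in S} v_l(\{i\})\) from each worth \(v_l(S)\), and clear denominators. These operations preserve total balancedness and negotiations, and they take \(x\) to the equal division. The resulting game vanishes on singletons, so it is nonnegative by total balancedness. It is computable from \(l\), because \(v_0\) is fixed.
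\end{proof}

The games in this corollary are both market games and flow games, the two classes used in~\cite{steady} to illustrate blind spots.

\section{Concluding remarks}

Whether one steady domination is possible depends only on the collection of aggrieved coalitions, and is settled by a balancedness test. Whether the core of a rational game can be reached in a prescribed number of rounds is still decidable. We have shown that decidability is lost once the number of rounds is left free. Within a single region of a market game with enough players, a section of the basin can be any effectively open set, and by Proposition~\ref{prop: upper} this is all that rational data allow, up to points on rational hyperplanes. The examples fill an open set of games, so a genericity assumption does not remove them.

\medskip

Two questions remain. The number of players in our construction is large, and we do not know the least \(n\) for which membership in the basin is undecidable. Also, our games are not exact, meaning that some coalitions are paid more than their worth throughout the core. In a convex game, every imputation outside the core is dominated by a core element~\cite{shapley-convex}, so one round suffices. It would be interesting to know how the exact games, which lie between the convex and the totally balanced ones, behave in this respect.

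\end{document}
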